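# Towards a short convergence proof for value-sensitive model aggregation in federated learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Softmax aggregation; Local SGD; Convergence analysis

**Abstract.** FedVSA, due to Zeng, Zhou, Guo, Cai and Liu, aggregates local models with the softmax of their inference losses. Its main theorem bounds the expected global loss for smooth, strongly convex clients under full participation, with unbiased stochastic gradients of bounded conditional second moment. The published proof follows a virtual averaged model through a long chain of estimates. We give a short, self-contained proof that follows the clients themselves. Jensen's inequality makes their weighted excess loss nonnegative at the start of every round, and the usual one-step estimate for stochastic gradient descent does the rest. We recover the published inequality, with its constants, for every number $E\ge2$ of local steps. The published argument needs $E\ge7$, and for $E=1$ the inequality is false and we give a replacement. Our proof also avoids an incorrect smoothness lemma. With a few more lines, it gives an error bound that tends to zero at rate $\mathcal O(1/T)$ under the same assumptions.

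## 1. Introduction

Federated Learning (FL) trains a shared model by alternating local stochastic gradient descent (SGD) with aggregation on a server. The standard rule, FedAvg [9], uses fixed weights. To cope with heterogeneous data, Zeng et al. [14] proposed FedVSA, which favors the clients on which the current model performs badly. Their main result, Theorem 2 of [14], bounds the error of this rule for a log-sum-exp global loss.

However, the proof is long. It adapts the FedAvg analysis of Li et al. [7], which forms a virtual average of the local models and estimates its progress, its variance and its distance from each client. Two features of FedVSA make this route awkward:

- **Changing weights.** The weights depend on the current model, so the weighted local gradients need not cancel at the optimum.
- **Nonlinear global loss.** The global loss does not inherit the smoothness constant of the local losses.

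In this paper, we handle the first feature by one application of Jensen's inequality. We handle the second by applying smoothness only to the local losses, and only at the end. Our contributions are as follows:

- We prove Theorem 2 of [14] for all $E\ge2$, with a smaller right-hand side. The proof has no virtual sequence, variance decomposition or bound on the distance between clients. Like the original proof, it takes the gradient moment bound conditionally on the past.
- Under the same assumptions, we prove the $\mathcal O(1/T)$ convergence announced in [14], which the published inequality does not itself imply.
- We show that the inequality as printed fails for $E=1$, and also fails if the moment bound is only unconditional.

## 2. Related work

### 2.1. Convergence of model aggregation

**Fixed weights.** Stich [13] and Li et al. [7] analyze local SGD through the virtual average. The proof in [14] follows [7], and it is the only earlier proof of the FedVSA theorem that we know of.

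**Loss-dependent weights.** Cho et al. [3] study client selection biased toward large losses. Ben Mansour et al. [1] extend their analysis to aggregation weights, including a softmax rule. Both use the virtual average and measure error by a linear global loss, and their bounds retain a bias term.

**Nonlinear objectives.** Log-sum-exp is the tilted risk of Li et al. [6], who compute its Hessian. Pillutla et al. [11] obtain loss-dependent weights from the dual form of a superquantile objective, which is close in spirit to our use of the softmax. Guo and Yang [4] treat a KL-regularized robust objective with moving-average estimators. Luo et al. [8] use softmax weights for constrained minimax problems. These results concern other algorithms or objectives, and we use none of them.

### 2.2. Techniques from stochastic optimization

Our ingredients are classical. The SGD recursion, its induction and the initial bound $2G/\mu$ appear in Rakhlin et al. [12]. Comparing losses inside a cycle with those at its start, at a cost of $G^2$ times the sum of the steps, comes from the incremental subgradient analysis of Nedić and Bertsekas [10]. Lemma 1 below is a form of the Gibbs variational inequality, that is, of the conjugacy between log-sum-exp and negative entropy [2]. Theorem 2 uses the convexity argument behind Hoeffding's lemma [5]. Our contribution is to combine these into a direct proof for FedVSA. Every step is proved below.

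## 3. Observations

In this section, we recall the published bound and note three facts that a proof must take into account.

### 3.1. Preliminaries on FedVSA

There are $N$ clients with differentiable losses $F_k:\mathbb R^d\to\mathbb R$. The global loss and the aggregation weights are

$$
F(w)=\ln\sum_k e^{F_k(w)},\qquad p_k(w)=e^{F_k(w)-F(w)}. \tag{1}
$$

In each round, the server broadcasts its model $w$. Every client takes $E$ SGD steps, and the server forms the next model $w^+$:

$$
x_{k,0}=w,\qquad x_{k,i+1}=x_{k,i}-\alpha_i g_{k,i}\quad(0\le i<E),\qquad w^+=\sum_k p_k(w)\,x_{k,E}. \tag{2}
$$

Here $g_{k,i}$ is a stochastic gradient of $F_k$ at $x_{k,i}$, and the rates $\alpha_i$ follow the schedule $\eta_t=2/(\mu(t+E))$. As in the analysis of [14], all clients participate, and clipping and attack detection are not modeled.

Let $w^*$ minimize $F$, and put $F^*=F(w^*)$, $F_k^*=\min F_k$ and $\Gamma=\sum_k(F_k(w^*)-F_k^*)$. With the constants $L,\mu,\sigma_k,G$ of § 4.2, Theorem 2 of [14] states that the global model at time $T$ satisfies

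$$
\mathbb E F(w^T)-F^*\le\frac{2L\Psi}{\mu^2(T+E)}+\frac L2\,\mathbb E\|w^1-w^*\|^2,
\qquad \Psi=8(E-1)^2G^2+\sum_k\sigma_k^2+\frac{2\Gamma}{\eta_c}. \tag{3}
$$

The number $\eta_c>0$ is a lower bound on the learning rates used. It is introduced in Lemma 3 of [14], which assumes $\eta_c\le\eta_t\le1/(4L)$.

### 3.2. Observations on the published bound

**The global loss is not $L$-smooth.** Take $F_1(w)=\frac12(w-a)^2$ and $F_2(w)=\frac12(w+a)^2$ with $a\ne0$. Then $L=1$, $w^*=0$, and

$$F(w)-F^*=\tfrac12w^2+\ln\cosh(aw)>\tfrac L2w^2\qquad(w\neq0).$$

So Lemma 1 of [14] fails with the constant $L$, and so does its application in Eq. (36) there. A proof of (3) needs another way to pass from distance to loss.

**One local step is an exception.** Take a single client with $F_1(u,v)=\frac12(3u^2+v^2)$, exact gradients, $E=1$ and $w^1=(1,0)$. Then $\mu=1$, $L=3$, $\Psi=0$ and $w^2=(-2,0)$. At $T=2$, inequality (3) reads $6\le3/2$. This case also lies outside the original argument, since $\eta_1\le1/(4L)$ forces $E\ge8L/\mu-1\ge7$.

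**The bound does not vanish.** The last term of (3) is independent of $T$. Moreover, when $\eta_c\le\eta_T$, the contribution of $\Gamma$ is at least $2L\Gamma/\mu$. Convergence to the optimum therefore needs a separate statement.

## 4. Problem statement

### 4.1. Learning schedule of FedVSA

Time counts rounds in the main text of [14] and local steps in its appendix. We cover both conventions. For a round that starts from $w=w^t$:

- if time counts rounds, then $\alpha_i=\eta_t$ for $0\le i<E$, and $w^+=w^{t+1}$;
- if time counts steps, then $\alpha_i=\eta_{t+i}$ for $0\le i<E$, and $w^+=w^{t+E}$.

Let $\alpha_E$ be the first rate of the next round. In both cases,

$$
\mu\alpha_i\le\frac2{E+1}\le1,\qquad 0\le\frac1{\alpha_{i+1}}-\frac1{\alpha_i}\le\frac\mu2\qquad(0\le i<E). \tag{4}
$$

### 4.2. Convergence analysis on FedVSA

We keep the four assumptions of [14] and their numbering. Write $\mathbb E_i$ for expectation given everything before local step $i$ of the current round. As in Appendix A.2 of [14], the gradients are unbiased: $\mathbb E_i\, g_{k,i}=\nabla F_k(x_{k,i})$.

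**Assumption 1** *(Smoothness).* For every $k,x,y$, we have $F_k(y)\le F_k(x)+\langle\nabla F_k(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption 2** *(Strong convexity).* For every $k,x,y$, we have $F_k(y)\ge F_k(x)+\langle\nabla F_k(x),y-x\rangle+\frac\mu2\|y-x\|^2$, where $\mu>0$.

**Assumption 3** *(Variance).* At each local step up to time $T$, $\mathbb E_i\|g_{k,i}-\nabla F_k(x_{k,i})\|^2\le\sigma_k^2$.

**Assumption 4** *(Second moment).* At each local step up to time $T$, $\mathbb E_i\|g_{k,i}\|^2\le G^2$.

Assumption 3 only defines the $\sigma_k$ in (3), and we never use it. Assumption 4 concerns only the points visited, where it gives $\|\nabla F_k(x_{k,i})\|\le G$. Assumption 2 makes each $F_k$, and hence $F$, coercive, so the minima above exist.

**Theorem 1.** *Run FedVSA with all clients participating, $E\ge1$ and $\eta_t=2/(\mu(t+E))$. Put $M=\max\{E-1,1\}$. Under Assumptions 2 and 4, every global model $w^T$ satisfies*

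$$
\mathbb E\|w^T-w^*\|^2\le\frac{16MG^2}{\mu^2(T+E)}. \tag{5}
$$

*If Assumption 1 also holds, then*

$$
\mathbb E F(w^T)-F^*\le\Gamma+\frac{16LMG^2}{\mu^2(T+E)}. \tag{6}
$$

*In particular, under Assumptions 1–4, inequality (3) holds whenever $E\ge2$ and $0<\eta_c\le2\eta_T$.*

Any positive lower bound on the rates used is an admissible $\eta_c$, because $\eta_{T-1}\le2\eta_T$.

**Proof outline.** The weighted excess loss of the clients over $w^*$ starts each round nonnegative, and a step of size $\alpha$ lowers its expectation by at most $\alpha G^2$. Their weighted squared distance to $w^*$ therefore obeys the usual SGD recursion, and aggregation can only reduce this distance. This gives (5). Smoothness of each $F_k$ at the two points $w^*\pm u$ then gives (6). The complete proof is in Appendices A.1–A.4.

The distance bound also gives convergence of the loss.

**Theorem 2.** *In the setting of Theorem 1, under Assumptions 1, 2 and 4,*

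$$
\mathbb E F(w^T)-F^*\le\frac{8L(1+2\Gamma)MG^2}{\mu^2(T+E)}. \tag{7}
$$

*Thus the error is $\mathcal O(1/T)$ when Assumption 4 holds with the same $G$ at all times.*

**Proof.** See Appendix A.5. □

## 5. Discussion

### 5.1. Proof overhead

Table 1 compares the two proofs of (3). The saving comes from the order of operations. The original proof averages the models and then expands a square. This pairs each local gradient with the averaged model, at which it was not computed, and most of the work goes into correcting that mismatch. We expand the square for each client and average afterwards, so the mismatch never arises.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Proof in [14], following [7] | This paper |
|---|---|---|
| Virtual model sequences | Two | None |
| One-step estimate | Eqs. (38)–(53) there | Eqs. (9)–(10) below |
| Variance lemma | Needed | Not needed |
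| Client divergence lemma | Needed | Replaced by one convexity inequality |
| Passage from distance to loss | Smoothness of $F$, Eqs. (19)–(25) there | Sum of two local inequalities |
| Restriction $\eta_t\le1/(4L)$ | Needed | Not needed |

### 5.2. Meaning of the moment bound

The expectation in Assumption 4 is over the freshly drawn sample. The notation of [14] leaves the conditioning implicit, but Eq. (58) there relies on it to bound an average with random weights by $G^2$. We use it in the same way. If the expectation were instead taken over the whole history, the theorem as printed would be false, as Appendix A.6 shows. That example uses rates above $1/(4L)$. We make no claim about the variant that combines an unconditional moment bound with this extra restriction on the rates.

## 6. Conclusion

We have given a short proof of the FedVSA convergence bound for all $E\ge2$, together with a valid replacement for $E=1$. The softmax weights enter the argument through a single Jensen inequality, after which the analysis is that of ordinary SGD. Under the same assumptions, the argument shows that the expected global loss converges to its minimum at rate $\mathcal O(1/T)$.

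## Appendix A. Details of the convergence analysis

### A.1. The proof of Theorem 1

We use the inequality $E+1\le4M$, valid for every integer $E\ge1$, and Assumption 2 in the form

$$
\langle\nabla F_k(x),x-w^*\rangle\ge F_k(x)-F_k(w^*)+\tfrac\mu2\|x-w^*\|^2. \tag{8}
$$

For a round (2) with broadcast model $w$, put $D_i=\mathbb E\sum_k p_k(w)\|x_{k,i}-w^*\|^2$.

#### A.1.1. Key lemmas

**Lemma 1** *(Softmax weights).* *For every $w$, $\ \sum_k p_k(w)\,(F_k(w)-F_k(w^*))\ge0$.*

**Lemma 2** *(One local step).* *Under Assumptions 2 and 4, if $D_0<\infty$, then*

$$D_{i+1}\le(1-\mu\alpha_i)D_i+4MG^2\alpha_i^2\qquad(0\le i<E).$$

**Lemma 3** *(From distance to loss).* *Under Assumption 1, $F(w)-F^*\le\Gamma+L\|w-w^*\|^2$ for every $w$.*

#### A.1.2. Completing the proof of Theorem 1

**Proof.** Put $C=8MG^2/\mu$, so that (5) reads $\mathbb E\|w^T-w^*\|^2\le C\eta_T$. We argue by induction on the rounds.

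Average (8) at $x=w^1$ with the weights $p_k(w^1)$. By Lemma 1 and $\|\nabla F_k(w^1)\|\le G$, we get $G\|w^1-w^*\|\ge\frac\mu2\|w^1-w^*\|^2$. Hence $\|w^1-w^*\|^2\le4G^2/\mu^2\le C\eta_1$.

Now suppose that a round starts with $D_0=\mathbb E\|w-w^*\|^2\le C\alpha_0$. If $D_i\le C\alpha_i$, then Lemma 2 and (4) give

$$
D_{i+1}\le C\alpha_i\Big(1-\frac{\mu\alpha_i}2\Big)\le\frac{C\alpha_i}{1+\mu\alpha_i/2}\le C\alpha_{i+1}.
$$

By convexity of the squared norm, $\mathbb E\|w^+-w^*\|^2\le D_E\le C\alpha_E$. This is the hypothesis for the next round, so (5) holds. Lemma 3 then gives (6).

Finally, the right-hand side of (3) is at least

$$
\frac{16L(E-1)^2G^2}{\mu^2(T+E)}+\frac L\mu\cdot\frac{2\eta_T}{\eta_c}\,\Gamma .
$$

For $E\ge2$ this is at least the right-hand side of (6), since $(E-1)^2\ge M$, $L\ge\mu$ and $\eta_c\le2\eta_T$. □

### A.2. Proof of Lemma 1

**Proof.** By the optimality of $w^*$, definition (1) and Jensen's inequality,

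$$
0\ge F(w^*)-F(w)=\ln\sum_kp_k(w)\,e^{F_k(w^*)-F_k(w)}\ge\sum_kp_k(w)\,(F_k(w^*)-F_k(w)).\qquad\square
$$

### A.3. Proof of Lemma 2

**Proof.** For $i<E$, let $A_i=\mathbb E\sum_kp_k(w)(F_k(x_{k,i})-F_k(w^*))$. The iterates are square integrable by Assumption 4, so $A_i$ is finite by (8). The weights $p_k(w)$ are known at the start of the round, so they can be taken outside $\mathbb E_i$.

Expand $\|x_{k,i}-w^*-\alpha_ig_{k,i}\|^2$, take $\mathbb E_i$, apply (8) and average. This gives

$$
D_{i+1}\le(1-\mu\alpha_i)D_i-2\alpha_iA_i+\alpha_i^2G^2. \tag{9}
$$

By convexity and unbiasedness,

$$
\mathbb E_jF_k(x_{k,j+1})\ge F_k(x_{k,j})-\alpha_j\|\nabla F_k(x_{k,j})\|^2\ge F_k(x_{k,j})-\alpha_jG^2. \tag{10}
$$

Since $A_0\ge0$ by Lemma 1, it follows that $A_i\ge-G^2\sum_{j<i}\alpha_j$. This sum has at most $E-1$ terms, and by (4) each satisfies $\alpha_j/\alpha_i\le1+(E-1)\mu\alpha_j/2\le2E/(E+1)$. The last two terms of (9) therefore total at most

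$$
\Big(1+\frac{4E(E-1)}{E+1}\Big)\alpha_i^2G^2\le\frac{4M+4EM}{E+1}\,\alpha_i^2G^2=4MG^2\alpha_i^2.\qquad\square
$$

### A.4. Proof of Lemma 3

**Proof.** Put $u=w-w^*$. Adding the two instances of Assumption 1 with $x=w^*$ and $y=w^*\pm u$ gives

$$F_k(w)+F_k(w^*-u)\le2F_k(w^*)+L\|u\|^2.$$

Since $F_k(w^*-u)\ge F_k^*\ge F_k(w^*)-\Gamma$, we obtain $F_k(w)\le F_k(w^*)+\Gamma+L\|u\|^2$. Exponentiate, sum over $k$ and take logarithms. □

This finishes the proof of the main theorem. The remaining two subsections are not needed for it.

### A.5. The proof of Theorem 2

**Proof.** Put $q_k=p_k(w^*)$ and $h_k=\nabla F_k(w^*)$. Then $\sum_kq_kh_k=\nabla F(w^*)=0$. Assumption 1 with $x=w^*$ and $y=w^*-h_k/L$ gives $\|h_k\|^2\le2L(F_k(w^*)-F_k^*)\le2L\Gamma$.

Fix $u$ and let $b=\sqrt{2L\Gamma}\,\|u\|$. The numbers $\langle h_k,u\rangle$ lie in $[-b,b]$ and have mean zero under $q$. Bounding the exponential by its chord on this interval gives $\sum_kq_ke^{\langle h_k,u\rangle}\le\cosh b\le e^{b^2/2}$. By Assumption 1,

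$$
F(w^*+u)-F^*=\ln\sum_kq_ke^{F_k(w^*+u)-F_k(w^*)}\le\frac L2\|u\|^2+\frac{b^2}2=\frac L2(1+2\Gamma)\|u\|^2 .
$$

Take $u=w^T-w^*$ and apply (5). □

### A.6. An unconditional moment bound does not suffice

Let time count steps, and take $E=2$, $T=127$, $\mu=1$, $L=258$ and $N=d=L^2$. Let $e_1,\dots,e_N$ be the standard basis, and use exact gradients for

$$F_k(w)=\tfrac12\|w\|^2+\tfrac{L-1}2\langle w,e_k\rangle^2 .$$

Then $w^*=0$, $F^*=\ln N$ and $\Gamma=\sigma_k=0$. Start from $w^1=Re_J$, where $R>0$ and $J$ is uniform on $\{1,\dots,N\}$.

All iterates lie on the line spanned by $e_J$. At time $t\le T$, client $J$ multiplies its model by $1-L\eta_t\le-3$, and every other client multiplies its model by $1-\eta_t\in(0,1)$. Thus all iterates up to time $T$ have norm at most $cR$, where $c=\prod_{t<T}|1-L\eta_t|\ge3$. Averaged over $J$, the squared gradient norm of each client is at most $(1+L^2/N)c^2R^2$. So the unconditional moment bound holds with $G^2=2c^2R^2$.

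On this line, $p_J(w)=\big(1+(N-1)e^{-(L-1)\|w\|^2/2}\big)^{-1}$. As $R\to\infty$, induction over the 63 rounds shows that this weight tends to $1$ in each round and that $\|w^T\|/R\to c$.

Now divide (3) by $R^2$. The left-hand side tends to $Lc^2/2$. The right-hand side equals $32Lc^2/129+L/2$, which is smaller. Hence (3) fails for large $R$.
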